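# A short convergence proof for the inertial relaxed algorithm with Armijo-type line search for the multiple-sets split feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Li proposed an alternated inertial relaxed algorithm with line search for the multiple-sets split feasibility problem in Hilbert spaces. We give a short, self-contained proof of their weak convergence theorem. The setting is theirs: the constraints are level sets of weakly lower semicontinuous convex functions whose subdifferentials are nonempty and bounded on bounded sets, and the auxiliary closed convex set of the algorithm contains a solution. The proof rests on one Fejér inequality for the extrapolated points, which holds at every iteration and has a single remainder term. It covers all inertial parameters in the closed interval $[0,(1-\mu)/(1+\mu)]$, where $\mu\in(0,1)$ is the line search constant.

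**MSC:** 65K05; 65K10; 47J25

**Keywords:** Multiple-sets split feasibility problem; Alternated inertia; Armijo-type line search; Fejér monotonicity; Weak convergence

## 1 Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. Given closed convex sets $C_1,\dots,C_t\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$, with $t,r\ge1$, the multiple-sets split feasibility problem asks for a point of

$$S=\Big\{x\in\bigcap_{i=1}^t C_i:\ Ax\in\bigcap_{j=1}^r Q_j\Big\}.\tag{1.1}$$

The case $t=r=1$ is due to Censor and Elfving [3]. The general case is due to Censor et al. [4], who treated it by projected gradient steps over an auxiliary set $\Omega$.

Projections onto the constraint sets can be expensive. Suppose that these are level sets,

$$C_i=\{x:c_i(x)\le0\},\qquad Q_j=\{y:q_j(y)\le0\}.\tag{1.2}$$

They can then be replaced by half-spaces built from subgradients, an idea of Fukushima [6] that Yang [15] applied to split feasibility. Qu and Xiu [13] combined this relaxation with an extragradient step and a line search, in the tradition of Korpelevich [9] and Khobotov [8], so that $\|A\|$ need not be known.

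Alternated inertia, in which one extrapolates only at every second iteration, was introduced by Mu and Peng [11]; see also Matsushita [10]. Shehu and Gibali [14] added it to the relaxed method for $t=r=1$. Chen and Li [5] extended that scheme to (1.1), with inertial parameters $0\le\beta_n<(1-\mu)/(1+\mu)$. Their main result [5, Theorem 3.1] states that the iterates $x_n$ converge weakly to a point of $S$.

We work under the standing assumptions of [5].

**(A1)** The functions $c_i:H_1\to\mathbb R$ and $q_j:H_2\to\mathbb R$ in (1.2) are convex, weakly lower semicontinuous and subdifferentiable everywhere. Their subdifferentials are bounded on bounded sets.

**(A2)** The set $\Omega\subset H_1$ is closed and convex, and $\Omega\cap S\ne\emptyset$.

In [5], the condition $\Omega\cap S\neq\emptyset$ is imposed when $\Omega$ is introduced, after equation (1.9). It is necessary for the theorem, because $x_n\in\Omega$ for $n\ge2$ and $\Omega$ is weakly closed. For $\Omega=H_1$ it just says that $S\ne\emptyset$.

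The proof in [5] is the only earlier proof of this theorem that we know. It estimates two consecutive iterations, joins the estimates through an identity for the inertial step, and carries several remainder terms through the result. We shorten the argument in two ways.

1. We follow the extrapolated points $y_n$ instead of the iterates $x_n$. The sequence $\{y_n\}$ is Fejér monotone with respect to $\Omega\cap S$ at *every* step, so no two-step estimate is needed.
2. We keep only the constraint residual as a remainder. Every even step starts from a point of $\Omega$, so the residual already controls its length. The usual extragradient remainder $\|y_n-z_n\|^2$, where $z_n$ is the predictor, is therefore not needed in the Fejér inequality. This is also why $\beta_n$ may approach or equal its upper bound.

The ingredients have precedents. Iutzeler and Hendrickx [7, Sect. 3.3] pointed out the link between alternated inertia and alternated relaxation. They proved convergence on a closed parameter interval for a fixed averaged operator in $\mathbb R^N$, whereas here the operator changes with $n$. The pair of projection inequalities in Lemma 3.1 is the classical one for the extragradient method [9]. The relaxation threshold $2/(1+\mu)$, and the comparison of step length with predictor displacement, appear in the analysis of the relaxed forward-backward-forward method by Boţ, Sedlmayer and Vuong [2, Sect. 3], where the parameters stay away from the threshold. Our contribution is the short argument obtained by combining these ideas with observation 2. No result from these papers or from [5] is used in the proof.

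Section 2 recalls two standard tools. Section 3 contains the algorithm and the proof, Sect. 4 gives two examples, and Sect. 5 concludes.

## 2 Preliminaries

Let $D$ be a nonempty closed convex subset of a real Hilbert space $H$. Then $D$ is weakly closed, the maps $P_D$ and $I-P_D$ are nonexpansive, and

$$\langle x-P_Dx,\ P_Dx-u\rangle\ge0\qquad(x\in H,\ u\in D);\tag{2.1}$$

see [1]. A sequence $\{u_n\}$ is *Fejér monotone* with respect to a set $E$ if $\|u_{n+1}-p\|\le\|u_n-p\|$ for all $n$ and all $p\in E$.

**Lemma 2.1** (Opial [12]; see also [1]) *Let $\{u_n\}$ be Fejér monotone with respect to a nonempty set $E\subset H$. If all its weak sequential cluster points lie in $E$, then it converges weakly to a point of $E$.*

*Proof* The sequence is bounded, so it suffices to show that any two cluster points $p,q$ coincide. Since $\|u_n-p\|^2-\|u_n-q\|^2$ converges, so does $\langle u_n,p-q\rangle$. Hence $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. □

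## 3 The algorithm and convergence analysis

Let $l_i,\lambda_j>0$ be weights with $\sum_i l_i+\sum_j\lambda_j=1$. We list all the constraints with one index $k=1,\dots,t+r$:

$$(A_k,g_k,\omega_k)=\begin{cases}(I,\ c_k,\ l_k),&k\le t,\\ (A,\ q_{k-t},\ \lambda_{k-t}),&k>t.\end{cases}$$

Thus $S=\{x:g_k(A_kx)\le0\text{ for all }k\}$. At the iterate $x_n$, choose $\eta_k^n\in\partial g_k(A_kx_n)$ and put

$$D_k^n=\{u:\ g_k(A_kx_n)\le\langle\eta_k^n,A_kx_n-u\rangle\}.\tag{3.1}$$

These are the sets $C_i^n$ and $Q_j^n$ of [5]. They are closed and convex, and the subgradient inequality gives $A_kp\in D_k^n$ for every $p\in S$. Define

$$R_k^n(x)=A_kx-P_{D_k^n}(A_kx),\qquad f_n(x)=\frac12\sum_k\omega_k\|R_k^n(x)\|^2,\qquad F_n(x)=\sum_k\omega_kA_k^*R_k^n(x).$$

The map $F_n$ is the gradient $\nabla f_n$ used in [5]; we need only its formula.

**Algorithm 3.1** (Chen and Li [5], with the endpoint in (3.2) allowed)

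*Step 1.* Fix $\gamma>0$, $l,\mu\in(0,1)$, points $x_0,x_1\in H_1$, and numbers

$$0\le\beta_n\le\frac{1-\mu}{1+\mu}.\tag{3.2}$$

Start with $n=1$.

*Step 2.* Put $y_n=x_n$ if $n$ is even, and $y_n=x_n+\beta_n(x_n-x_{n-1})$ if $n$ is odd.

*Step 3.* Let $\tau_n$ be the first of $\gamma,\gamma l,\gamma l^2,\dots$ for which $z_n=P_\Omega(y_n-\tau_nF_n(y_n))$ satisfies

$$\tau_n\|F_n(y_n)-F_n(z_n)\|\le\mu\|y_n-z_n\|.$$

*Step 4.* Put $x_{n+1}=P_\Omega(y_n-\tau_nF_n(z_n))$, increase $n$ by one, and return to Step 2.

Since $I-P_{D_k^n}$ is nonexpansive, $F_n$ is Lipschitz continuous with constant $L=\max\{1,\|A\|^2\}$. Every trial stepsize not exceeding $\mu/L$ therefore passes the test in Step 3. So the search terminates, and

$$0<\underline\tau:=\min\{\gamma,\mu l/L\}\le\tau_n\le\gamma.$$

Also, for $p\in S$ and $x\in H_1$, inequality (2.1) gives $\langle R_k^n(x),A_kx-A_kp\rangle\ge\|R_k^n(x)\|^2$. Summing with the weights $\omega_k$, we get

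$$\langle F_n(x),x-p\rangle\ge2f_n(x).\tag{3.3}$$

**Lemma 3.1** *Assume (A1) and (A2). For every $p\in\Omega\cap S$ and every $n\ge1$, Algorithm 3.1 satisfies*

$$\|y_{n+1}-p\|^2\le\|y_n-p\|^2-4\underline\tau f_n(z_n).\tag{3.4}$$

*Proof* Write $y,z,w,\tau,F$ for $y_n,z_n,x_{n+1},\tau_n,F_n$. By Step 2 and (3.2),

$$y_{n+1}=y+\rho(w-y),\qquad 1\le\rho\le\frac2{1+\mu},$$

where $\rho=1$ for odd $n$ and $\rho=1+\beta_{n+1}$ for even $n$. Put $a=y-z$, $b=w-z$ and $e=\tau(Fy-Fz)$. Nonexpansiveness of $P_\Omega$ and the line search give

$$\|b\|\le\|e\|\le\mu\|a\|.\tag{3.5}$$

In particular, $y-w=a-b$ has norm at most $(1+\mu)\|a\|$.

By (2.1), we have $\langle y-\tau Fz-w,w-p\rangle\ge0$ and $\langle y-\tau Fy-z,z-w\rangle\ge0$. Adding these and using (3.3), we obtain

$$\langle y-w,w-p\rangle-\langle a-e,b\rangle\ge\tau\langle Fz,z-p\rangle\ge2\tau f_n(z).$$

Since $w-p=(y-p)-(a-b)$, it follows that

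$$\begin{aligned}
2\langle y-w,y-p\rangle-4\tau f_n(z)&\ge2\|a-b\|^2+2\langle a-e,b\rangle\\
&=\|a-b\|^2+\|a\|^2-\|e\|^2+\|b-e\|^2\\
&\ge\|a-b\|^2+(1-\mu^2)\|a\|^2\\
&\ge\frac2{1+\mu}\|a-b\|^2\ \ge\ \rho\|y-w\|^2.
\end{aligned}$$

Therefore

$$\|y_{n+1}-p\|^2=\|y-p\|^2-\rho\big(2\langle y-w,y-p\rangle-\rho\|y-w\|^2\big)\le\|y-p\|^2-4\rho\tau f_n(z),$$

and $\rho\tau\ge\underline\tau$. □

**Theorem 3.1** *Assume (A1) and (A2). Every sequence $\{x_n\}$ generated by Algorithm 3.1 converges weakly to a point of $\Omega\cap S$.*

*Proof* By (3.4), the sequence $x_{2n}=y_{2n}$ is Fejér monotone with respect to $\Omega\cap S$, hence bounded, and $\sum_nf_n(z_n)<\infty$. Thus $R_k^n(z_n)\to0$ for each $k$, and so $F_n(z_n)\to0$.

Let $n\to\infty$ through even values. Then $y_n=x_n=P_\Omega x_n$, so (3.5) and Step 4 give

$$(1-\mu)\|x_n-z_n\|\le\|x_{n+1}-x_n\|\le\gamma\|F_n(z_n)\|\to0.\tag{3.6}$$

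The point $A_kz_n-R_k^n(z_n)$ lies in $D_k^n$, and by (A1) the vectors $\eta_k^n$ are bounded for even $n$. Hence, by (3.1),

$$g_k(A_kx_n)\le\big\langle\eta_k^n,\ A_k(x_n-z_n)+R_k^n(z_n)\big\rangle\to0.$$

Each $g_k\circ A_k$ is weakly lower semicontinuous and $\Omega$ is weakly closed. So every weak sequential cluster point of $\{x_{2n}\}$ lies in $\Omega\cap S$. By Lemma 2.1, $\{x_{2n}\}$ converges weakly to a point of $\Omega\cap S$. By (3.6), $\{x_{2n+1}\}$ has the same weak limit. □

**Remark 3.1** Theorem 3.1 contains [5, Theorem 3.1]. Its proof also settles two points that the argument in [5] leaves open.

(i) The limit $\|x_{2n}-z_{2n}\|\to0$ is inferred in [5] from the two-step estimate (3.18) of that paper. The coefficient of $\|x_{2n}-z_{2n}\|^2$ there is

$$(1+\beta_{2n+1})(1+\mu)\big[1-\mu-(1+\mu)\beta_{2n+1}\big].$$

This may tend to zero under the stated hypothesis $\beta_n<(1-\mu)/(1+\mu)$. Our estimate (3.6) does not involve $\beta_n$.

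(ii) The end of the proof in [5] uses norm convergence of a subsequence that has only been shown to converge weakly. Lemma 2.1 and (3.6) replace that step. As in the statement of [5, Theorem 3.1], the conclusion is weak convergence, which is norm convergence when $H_1$ is finite-dimensional.

## 4 Examples

The algorithm is unchanged, so we refer to [5] for computer experiments. The following examples can be checked by hand.

**Example 4.1** Fejér monotonicity of $\{x_{2n}\}$ holds with respect to $\Omega\cap S$, but it can fail with respect to all of $S$, which is how [5, Lemma 3.1] is worded.

Take $H_1=H_2=\mathbb R^2$, $A=I$, $t=r=1$, $c_1(u,v)=q_1(u,v)=u+v$ and $\Omega=\mathbb R\times\{0\}$. Let $\gamma=1$, $\mu=3/4$, $\beta_n=0$ and $x_0=x_1=(1,0)$.

For $s>0$ we have $F_n(s,0)=(s/2,s/2)$. From $y_n=(s,0)$, the first trial step gives $z_n=(s/2,0)$, and it is accepted because $1/\sqrt2<3/4$. Then $x_{n+1}=(3s/4,0)$. Thus $x_n=((3/4)^{n-1},0)$ for $n\ge1$. This sequence converges to $0\in\Omega\cap S$, while its distance to $(1,-1)\in S\setminus\Omega$ strictly increases.

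**Example 4.2** The experiments in [5] use $\mu=0.95$ and $\beta_n=1/(n+1)$. Here $(1-\mu)/(1+\mu)=1/39$, so (3.2) holds only for $n\ge38$. However, $\{x_{n+38}\}_{n\ge0}$ is itself a run of Algorithm 3.1 with admissible parameters. Under (A1) and (A2), Theorem 3.1 therefore covers this choice as well.

## 5 Conclusions

Under (A1) and (A2), weak convergence of the Chen–Li algorithm follows from the one-step inequality (3.4), the bound (3.6) at even indices, and Opial's lemma. The argument needs no two-step estimate, no separate treatment of the two families of constraints, and no gap between $\beta_n$ and $(1-\mu)/(1+\mu)$. We do not claim that this upper bound on $\beta_n$ is optimal.

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
2. Boţ, R.I., Sedlmayer, M., Vuong, P.T.: A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs. arXiv:2003.07886 (2020)
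3. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
4. Censor, Y., Elfving, T., Kopf, N., Bortfeld, T.: The multiple-sets split feasibility problem and its applications for inverse problems. Inverse Probl. **21**, 2071–2084 (2005)
5. Chen, W., Li, M.: The inertial relaxed algorithm with Armijo-type line search for solving multiple-sets split feasibility problem. J. Inequal. Appl. **2021**, 190 (2021)
6. Fukushima, M.: A relaxed projection method for variational inequalities. Math. Program. **35**, 58–70 (1986)
7. Iutzeler, F., Hendrickx, J.M.: A generic online acceleration scheme for optimization algorithms via relaxation and inertia. Optim. Methods Softw. **34**, 383–405 (2019). arXiv:1603.05398
8. Khobotov, E.N.: Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. USSR Comput. Math. Math. Phys. **27**, 120–127 (1987)
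9. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Èkon. Mat. Metody **12**, 747–756 (1976)
10. Matsushita, S.: Alternated inertial fixed point algorithms. Minimax Theory Appl. **9**, 357–376 (2024)
11. Mu, Z., Peng, Y.: A note on the inertial proximal point method. Stat. Optim. Inf. Comput. **3**, 241–248 (2015)
12. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
13. Qu, B., Xiu, N.: A note on the CQ algorithm for the split feasibility problem. Inverse Probl. **21**, 1655–1665 (2005)
14. Shehu, Y., Gibali, A.: New inertial relaxed method for solving split feasibilities. Optim. Lett. **15**, 2109–2126 (2021)
15. Yang, Q.: The relaxed CQ algorithm solving the split feasibility problem. Inverse Probl. **20**, 1261–1266 (2004)
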